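\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\expect{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\cB{{\mathcal B}}
\def\cD{{\mathcal D}}
\def\cG{{\mathcal G}}
\newcommand{\drm}{\mathrm d}
\newcommand\ind[1]{{1}_{\{#1\}}}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\avg}[1]{\langle #1 \rangle}

\begin{document}

\title{Minimal Extreme Values in Closed Hub-and-Spoke Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a closed network with $m$ customers, an infinite-server hub and $n$ identical exponential single-server queues, where $m$ and $n$ grow proportionally and the service rate of the hub is bounded away from zero. Under random routing, the maximum queue length is known to be asymptotic to $\ln n/\ln\eta$, where $\eta$ solves a quadratic equation. We determine how far routing can lower this value. The router has unlimited memory, sees the time but not the origin of every return to the hub, and receives $b$ bits of arbitrary feedback per unit time, where $\ell=\ln(n/(1+b))\gg\ln\ln n$. The lowest level below which the maximum can be kept, for all but a vanishing fraction of time, is asymptotic to $\sqrt{2\ell m/n}$. If the server utilization must be at least a fixed $\rho>0$, the lowest level is asymptotic to $\ell/\theta$, where $\rho\theta=1-e^{-\theta}$. This holds for all $\rho$ up to an explicit threshold, above which no polylogarithmic level is possible. In particular, without feedback, the maximum can be more than halved with no asymptotic loss of throughput. At the price of vanishing utilization, it can be reduced to order $\sqrt{\ln n}$, but no further.
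\end{abstract}

\keywords{Closed network, extreme values, routing, lower bounds}

\maketitle

\section{Introduction}

Closed queueing networks describe systems in which a fixed population of jobs, vehicles or molecules circulates among service stations. In a basic example, $m$ customers move between an infinite-server node (the hub) and $n$ identical single-server queues. If each customer leaving the hub picks a queue uniformly at random, the stationary distribution is product-form, and its marginals were characterized in~\cite{JKMM22}. Recently, Jelenkovi\'c and Mom\v cilovi\'c~\cite{JM25} determined the behavior of the longest queue. When $m$ and $n$ grow proportionally, each server is busy with probability about $1/\eta$, and the maximum queue length is asymptotic to $\ln n/\ln\eta$, where $\eta$ is a root of an explicit quadratic.

One motivation given in~\cite{JM25} is the sizing of service networks, where efficiency has to be weighed against the length of the worst queue. This raises the question of how much of $\ln n/\ln\eta$ is due to random routing, and how much is unavoidable. The answer depends on what the hub knows. If it learns the origin of each returning customer, then it knows all queue lengths, and joining a shortest queue keeps the maximum at most $\ceil{m/n}$. We consider anonymous customers, so that the hub observes only its own population, and we allow in addition a feedback channel of limited rate.

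Related questions have been studied for open systems. Without state information, round robin is optimal in several senses~\cite{EVW80,LT94}, and regularly spaced arrivals minimize the mean queue length~\cite{Haj85}. Gamarnik, Tsitsiklis and Zubeldia~\cite{GTZ20} show that the mean delay cannot vanish under symmetric policies with logarithmic memory and a linear message rate. Van der Boor, Borst and van Leeuwaarden~\cite{BBL21} find the optimal throughput of dispatcher-driven policies with a message budget and a strict queue limit, when jobs may be blocked. Our results are closest in form to the memory trade-offs for the static two-choice allocation of $n$ balls to $n$ bins~\cite{AGL10,BM12}. There, with $n^{1-\delta}$ bits of advice per step, the optimal maximum load is of order $\delta\ln n/\ln\ln n$~\cite{BM12}.

The closed network differs from these models in two ways. First, the router influences its own arrival rate, because customers who wait in queues are absent from the hub. Regular spacing is then no longer the best way to keep the maximum small. Second, the router is never independent of the servers. Even without feedback it sees the exact time of every service completion, and it might use this record to steer customers away from slow servers.

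In this paper, we find the optimal maximum, including the leading constant, in the proportional regime of~\cite{JM25}. Let $b$ be the number of feedback bits per unit time, and assume that $\ell=\ln(n/(1+b))\gg\ln\ln n$. Theorem~\ref{thm:lower} concerns the levels below which the maximum can be kept for all but a vanishing fraction of time. Asymptotically, every such level is at least $\sqrt{2\ell m/n}$. At utilization $\rho$, it is also at least $\ell/\theta$, where $\rho\theta=1-e^{-\theta}$. No restriction is placed on the memory or the symmetry of the policy. Theorem~\ref{thm:util} bounds the utilization that is compatible with any polylogarithmic level, and Theorem~\ref{thm:upper} shows that all three bounds are attained. Thus $n^\alpha$ bits per unit time, $0<\alpha<1$, improve the optimum by exactly the factor $1-\alpha$ at a fixed feasible utilization, and by $\sqrt{1-\alpha}$ when utilization is unconstrained.

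Section~\ref{sec:model} introduces the model and outlines the argument. Section~\ref{sec:prelim} states the estimates on slow servers, from which the lower bounds are derived in Section~\ref{sec:main}. The optimal policies are described in Section~\ref{sec:policies}. Section~\ref{sec:cr} contains concluding remarks, and Section~\ref{sec:proofs} the technical proofs.

\section{Model \& Approach}
\label{sec:model}

The network has $m$ customers, a hub, and $n$ first-come-first-served queues with unit-rate exponential servers. As in~\cite{JM25}, service times at the hub are exponential with rate $\lambda=n/\kappa$. Throughout, $n\to\infty$ and
\begin{equation}
n/m\to\bar n\in(0,\infty),\qquad \kappa/m\to\bar\kappa\in[0,\infty). \label{eq:regime}
\end{equation}
In particular, $\lambda\geq\lambda_0$ for a constant $\lambda_0>0$. Let $L_i(t)$ be the length of queue~$i$, and set $L_\vee=\max_iL_i$ and $|L|=\sum_iL_i$. The hub holds $M=m-|L|$ customers, and $M(0)=m$.

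Server $i$ is driven by a unit-rate Poisson process $S_i$, its \emph{clock}. At each tick, one customer returns from queue $i$ to the hub, unless the queue is empty. The hub is driven by $m$ Poisson processes of rate $\lambda$, the $j$th of which releases a customer if at least $j$ are present. These processes and a random seed are independent. Let $A_i$ count the arrivals to queue~$i$, so that $A=\sum_iA_i$ has intensity $\lambda M$. We write $A(s,t]$, $S_i[s,t]$, etc., for counts in intervals.

A \emph{policy} with feedback rate $b=b_n\geq0$ consists of two measurable rules.
\begin{itemize}
\item A \emph{monitor} sends one bit at each of the times $1/b,2/b,\ldots$ (no bits if $b=0$). The bit may depend on the seed and on the entire past of the network.
\item A \emph{router} immediately sends each customer released by the hub to a queue. Its choice may depend on the seed, on all bits received, and on the path of $M$ up to the present.
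\end{itemize}
We assume that
\begin{equation}
\ell:=\ln\frac{n}{1+b}\gg\ln\ln n, \label{eq:ell}
\end{equation}
so that every fixed power of $\ln n$ is $e^{o(\ell)}$.

Let $\avg{f}:=\limsup_{t\to\infty}t^{-1}\int_0^tf(s)\,\drm s$. A sequence of policies \emph{achieves the level} $B=B_n$ if
\[
\avg{\Pr[L_\vee(\cdot)>B]}\to0,\qquad\text{as }n\to\infty.
\]
The \emph{utilization} of a policy is its throughput per server,
\[
u:=\liminf_{t\to\infty}\frac{\expect A(0,t]}{nt}.
\]
Let $\eta>1$ solve $\eta^2-\eta(\bar n+\bar\kappa+1)+\bar\kappa=0$. By \cite[Theorem~1]{JM25} and the remark after it, random routing has $u\to1/\eta$, and for every $\epsilon>0$ it achieves $(1+\epsilon)\ln n/\ln\eta$ but not $(1-\epsilon)\ln n/\ln\eta$. We use this only for comparison.

Our starting point is Lindley's formula
\begin{equation}
L_i(t)=\sup_{0\leq v\leq t}\bigl(A_i[t-v,t]-S_i(t-v,t]\bigr). \label{eq:lindley}
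\end{equation}
Informally, in a window of length slightly less than $\ell$, more servers fail to tick than the monitor can name. If the router cannot avoid them, then, to achieve the level $B$, it can send at most $B$ customers to almost every queue during the window. These customers spend a total time of at most about $nB^2/2$ in the queues. When $B\ll\ell$, the throughput is small, so the hub is nearly empty and this total must be about $m\ell$. This suggests that $B\geq\sqrt{2\ell m/n}$, and that customers should be sent in batches of size~$B$. The main task is to prove that the router indeed cannot avoid the slow servers.

Below, $|G|$ is the cardinality of a set $G$, and $(x)_r=x(x-1)\cdots(x-r+1)$. The letter $c$ denotes positive constants that do not depend on $n$, on time, or on the policy. The clocks are extended to negative times when convenient. For $\rho,s\in(0,1)$, define $\theta_\rho>0$ and $I(s)$ by
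\[
\rho\,\theta_\rho=1-e^{-\theta_\rho},\qquad I(s):=1-s+s\ln s.
\]
The function $\rho\mapsto1/\theta_\rho$ increases continuously from $0$ to $\infty$. Hence, there is a unique $\rho_*\in(0,1)$ with
\begin{equation}
\bar\kappa\rho_*+\bar n/\theta_{\rho_*}=1. \label{eq:rhostar}
\end{equation}

\section{Preliminary Results: Slow Servers}
\label{sec:prelim}

The first lemma collects standard facts about a single clock.

\begin{lemma}\label{lemma:poisson}
Let $S$ be a unit-rate Poisson process, and let $\rho,s\in(0,1)$.
\begin{itemize}
\item[(a)] The variable $\sup_{v\geq0}(\rho v-S(v))$ is exponential with rate $\theta_\rho$.
\item[(b)] $\Pr[S(v)\leq sv\text{ for some }v\geq v_0]\leq e^{-v_0I(s)}$ for all $v_0\geq0$.
\item[(c)] $\Pr[S(v)\leq sv]=e^{-vI(s)(1+o(1))}$, as $v\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof} See Section~\ref{sec:prelimproof}. \end{proof}

An event $\cD$ concerning one clock in a given time window is \emph{decreasing} if it is preserved when ticks are deleted. An example is the event of at most $k$ ticks. Given $\cD$, let $p>0$ be its probability, and let $D$ be the set of servers whose clocks satisfy it. We call these servers \emph{slow}. In this section,
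\[
w:=(\ln n)^C,\qquad\text{where $C\geq2$ is an arbitrary constant.}
\]
A router is \emph{blind} if its decisions are deterministic functions of the past of~$M$. The next lemma bounds the effect on what such a router sees when $r$ given servers are made slow. The effect is a factor $e^{o(r)}$, even though the conditioning event has probability~$p^r$.

\begin{lemma}[Coupling]\label{lemma:coupling}
Consider a blind router, any deterministic initial state, and a decreasing event on a window $(0,T]$ with $T\leq w$. Let $\cB$ be the event that at least $n/w^2$ queues are busy at all times in $[0,T]$. Let $R$ be a set of $r$ servers, $1\leq r\leq n/w^9$, and let $f$ be a function of $(M(s))_{s\leq T}$ with values in $[0,\bar f]$. Then, for $n\geq n_0(C)$,
\[
\expect[f\,1_{\cB}\mid R\subseteq D]\leq e^{r/(10w)}\,\expect f+2\bar fe^{-rw}.
\]
\end{lemma}

\begin{proof} See Section~\ref{sec:prelimproof}. \end{proof}

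As a consequence, any set of queues singled out by a policy contains nearly its proportional share of slow servers, unless some queue is long.

\begin{proposition}\label{pr:slow}
Fix $\epsilon\in(0,1)$. Consider any policy, a window $(t,t+T]$ with $t\geq1$ and $T\leq w$, and a decreasing event on this window with $p\geq e^{-(1-\epsilon)\ell}$. Let $G$ be a set of queues determined by the arrival processes $A_1,\ldots,A_n$ in the window. Then, for all large $n$, uniformly over these choices,
\[
\Pr\bigl[L_\vee(t+T)\leq w,\ |G\cap D|<p\,(|G|-n/w)\bigr]\leq e^{-\epsilon\ell/2}.
\]
\end{proposition}

\begin{remark}
The passage from Lemma~\ref{lemma:coupling} to Proposition~\ref{pr:slow} follows the moment argument by which Dwork et al.~\cite{DFH15} derive statistical validity from differential privacy. In the network no noise is added to the observations, and the departures from the other queues play that role. Feedback is handled by a union bound over bit strings, as in~\cite{BM12}.
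\end{remark}

\begin{proof} See Section~\ref{sec:prelimproof}. \end{proof}

\section{Main Results}
\label{sec:main}

The first theorem bounds from below the levels that can be achieved.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:regime} and \eqref{eq:ell}. If a sequence of policies achieves the level $B$, then
\begin{equation}
B\geq(1-o(1))\sqrt{2\ell/\bar n}. \label{eq:lower1}
\end{equation}
If, in addition, $\liminf_{n\to\infty}u\geq\rho$ for some $\rho\in(0,1)$, then
\begin{equation}
B\geq(1-o(1))\,\ell/\theta_\rho. \label{eq:lower2}
\end{equation}
\end{theorem}

\begin{proof}
We start with an estimate common to both parts. Suppose that $B$ and $T$ are $O(\ell)$, that $T\to\infty$, and that $k\geq0$ satisfies
\begin{equation}
\Pr[S_1(0,T]\leq k]\geq e^{-(1-\epsilon)\ell}. \label{eq:k}
\end{equation}
For $t\geq1$, call server $i$ slow if $S_i(t,t+T]\leq k$, and let $G=\{i:A_i(t,t+T]>B+k\}$. If $L_\vee(t+T)\leq B$, then $G\cap D=\emptyset$ by~\eqref{eq:lindley}. Proposition~\ref{pr:slow} with $w=\ln^4n$ and a Chernoff bound show that the event
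\[
\cG_t:=\Bigl\{L_\vee(t+T)\leq B,\quad|G|\leq n/\ln^4n,\quad\max_iS_i(t,t+T]\leq\ln^2n\Bigr\}
\]
satisfies $\Pr[\cG_t^c]\leq\Pr[L_\vee(t+T)>B]+o(1)$, uniformly in~$t$.

On $\cG_t$, no queue holds or receives more than $2\ln^2n$ customers during the window. Hence, the queues in $G$ together hold and receive only $o(n)$ customers. On $\cG_t^c$ we use $A(t,t+T]\leq m+\sum_iS_i(t,t+T]$, which gives
\begin{equation}
\expect\bigl[A(t,t+T]\,1_E\bigr]\leq(m+nT)\Pr[E]+\sqrt{nT}\qquad\text{for every event }E. \label{eq:UI}
\end{equation}
Therefore, uniformly in $t\geq1$,
\begin{equation}
\frac{\expect A(t,t+T]}{nT}\leq\frac{B+k}{T}+\Pr[L_\vee(t+T)>B]+o(1). \label{eq:rate}
\end{equation}

Suppose that \eqref{eq:lower2} fails, and write $\theta=\theta_\rho$. Then the level $B=(1-3\epsilon)\ell/\theta$ is achieved along a subsequence, for some $\epsilon\in(0,1/3)$. Let $s=e^{-\theta}$, and note that $I(s)=\theta(\rho-s)>0$. Choose $T=(1-2\epsilon)\ell/I(s)$ and $k=sT$. Then \eqref{eq:k} holds by Lemma~\ref{lemma:poisson}(c), and $B+k=\rho T-\epsilon\ell/\theta$. Averaging \eqref{eq:rate} over $t$ yields
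\[
u\leq\rho-\frac{\epsilon\ell}{\theta T}+o(1).
\]
Since $\ell/T$ is a positive constant, this contradicts $\liminf u\geq\rho$.

Suppose next that \eqref{eq:lower1} fails. Then $B=\floor{(1-\epsilon)\sqrt{2\ell/\bar n}}$ is achieved along a subsequence, for some $\epsilon\in(0,1)$. Choose $T=(1-\epsilon)\ell$ and $k=0$, so that \eqref{eq:k} holds. There are times $t=t_n\geq1$ with
\[
\Pr[L_\vee(t)>B]+\Pr[L_\vee(t+T)>B]\to0.
\]
We bound the total time $mT$ that the customers spend in the network during $(t,t+T]$. By \eqref{eq:rate}, the expected time spent at the hub is $\lambda^{-1}\expect A(t,t+T]=o(nT)$. The event $\cG_t^c\cup\{L_\vee(t)>B\}$ contributes $o(nT)$ to the expectation, and so do the queues in $G$ on $\cG_t$.

A queue $i\notin G$ is visited only by its $L_i(t)$ initial customers and by at most $B$ new ones. In any queue, number the customers present at or arriving after $t$ in order of service. The $j$th leaves within $j$ ticks of $S_i$, counted from the later of $t$ and its arrival. This is a stopping time, so the expected stay after $t$, given the history up to $t$, is at most~$j$. When $L_\vee(t)\leq B$,
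\[
\sum_{i=1}^n\sum_{j=1}^{L_i(t)+B}j\leq\frac{nB(B+1)}{2}+\frac{m(3B+1)}{2}\leq(1-\epsilon+o(1))\,mT.
\]
Adding the contributions gives $mT\leq(1-\epsilon+o(1))mT$, a contradiction.
\end{proof}

The second theorem shows that utilizations above $\rho_*$ are incompatible with a polylogarithmic maximum. Once Proposition~\ref{pr:slow} has separated the arrivals from the clocks, the proof is the classical convexity argument in favor of regular arrivals (cf.~\cite{Haj85}).

\begin{theorem}\label{thm:util}
Assume \eqref{eq:regime} and \eqref{eq:ell}. If a sequence of policies achieves a level bounded by a fixed power of $\ln n$, then $\limsup_{n\to\infty}u\leq\rho_*$.
\end{theorem}

\begin{proof}
We may take the level $B$ to be an integer with $B\geq\ln^2n$. Suppose that $u\geq\rho\in(0,1)$ along a subsequence. Fix $T>0$ and a finite set $U\subset[0,T]$ containing~$0$. For $a\in\mathbb R^U$, let
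\[
\Phi(a):=\expect\max_{v\in U}\bigl(a_v-S_1(0,v]\bigr).
\]
This function is convex, nondecreasing and continuous, and $\Phi(0)=0$.

For $t\geq T+1$, define $a^i=(A_i(t-v,t])_{v\in U}$ and $\bar a=n^{-1}\sum_ia^i$. If $L_\vee(t)\leq B$ and all $S_i(t-T,t]\leq B$, then each $a^i$ is a vector $a\in\{0,\ldots,2B\}^U$ with $a_0=0$. For such $a$ and $1\leq j\leq2B$, let
\[
G_a=\{i:a^i=a\},\qquad D_{a,j}=\Bigl\{i:\max_{v\in U}\bigl(a_v-S_i(t-v,t]\bigr)\geq j\Bigr\}.
\]
The event defining $D_{a,j}$ is decreasing. If it is nonempty, it contains the configuration without ticks, so its probability is at least $e^{-T}$. These probabilities sum over $j$ to $\Phi(a)$.

There are at most $(2B+1)^{|U|}$ pairs $(a,j)$. We apply Proposition~\ref{pr:slow} to each pair with a nonempty event, taking $C$ so large that $w\gg(2B+1)^{|U|}$. On an event $E_t$ of probability at least $1-\Pr[L_\vee(t)>B]-o(1)$, we obtain from~\eqref{eq:lindley} that
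\[
|L(t)|\geq\sum_{a,j}|G_a\cap D_{a,j}|\geq\sum_{i=1}^n\Phi(a^i)-o(n)\geq n\Phi(\bar a)-o(n).
\]
By Jensen's inequality, $\expect|L(t)|\geq n\Phi(\expect[\bar a1_{E_t}])-o(n)$. By \eqref{eq:UI}, the lower limit of the time averages of $\expect[\bar a_v1_{E_t}]$ is at least $\rho v-o(1)$. A second application of Jensen's inequality shows that the corresponding limit for $\expect|L|$ is at least $n\Phi((\rho v)_{v\in U})-o(n)$. The limit for $\expect M$ is $nu/\lambda\geq\rho\kappa$. Since $M+|L|=m$,
\[
\bar\kappa\rho+\bar n\,\Phi((\rho v)_{v\in U})\leq1.
\]
Let $U$ increase to the nonnegative rationals. Lemma~\ref{lemma:poisson}(a) gives $\bar\kappa\rho+\bar n/\theta_\rho\leq1$, that is, $\rho\leq\rho_*$.
\end{proof}

The preceding bounds are sharp. They are attained at every time, and not only on average.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:regime} and \eqref{eq:ell}. In each of the following cases, there are policies and levels $B$ with the stated properties such that $\sup_{t\geq0}\Pr[L_\vee(t)>B]\to0$:
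\begin{itemize}
\item $B\sim\sqrt{2\ell/\bar n}$;
\item $B\sim\ell/\theta_\rho$ and $\liminf_{n\to\infty}u\geq\rho$, for any given $\rho\in(0,\rho_*]$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rm:compare}
Let $\rho=1/\eta$ be the utilization of random routing, and let $\theta=\theta_\rho$. Then
\[
\eta=\theta+\frac{\theta}{e^\theta-1}<\theta+1
\qquad\text{and}\qquad
\eta=e^{\theta/2}\frac{\theta/2}{\sinh(\theta/2)}<e^{\theta/2}.
\]
The quadratic for $\eta$ can be written as $\bar\kappa/\eta+\bar n/(\eta-1)=1$, so the first inequality gives $1/\eta<\rho_*$. The second gives $\theta>2\ln\eta$. Hence, with no feedback and the same asymptotic throughput, the optimal level $\ln n/\theta$ is less than half of $\ln n/\ln\eta$.

For example, if $m=n$ and $\bar\kappa=0$, random routing gives about $1.44\ln n$ at utilization $1/2$. The optimum without feedback is about $0.63\ln n$ at that utilization, and $\sqrt{2\ln n}$ when utilization is unconstrained. Here $\rho_*=1-1/e$.
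\end{remark}

\begin{proof}
We use Propositions~\ref{pr:batch} and~\ref{pr:credit} of the next section. For the first case, apply Proposition~\ref{pr:batch} with $\nu=1$, and let $\epsilon\downarrow0$ sufficiently slowly as $n\to\infty$. For the second, apply Proposition~\ref{pr:credit} with some $\rho_1<\rho$ in place of $\rho$. Then let $\rho_1\uparrow\rho$ and $\epsilon,\nu\downarrow0$ sufficiently slowly.
\end{proof}

\section{Optimal Policies}
\label{sec:policies}

Both policies use the feedback to name a few exceptional queues, in the same way as the advice in~\cite{BM12} names the overloaded bins. Let $d=\floor{b/\ceil{\log_2(n+1)}}$. At each integer time $j\geq0$, the monitor \emph{flags} some queues by rules given below. If at most $d$ queues are flagged, they form the $j$th \emph{list}. Otherwise, the list \emph{overflows} and is taken to be empty. The list is transmitted during $(j,j+1]$ and is in force during $(j+1,j+2]$. The empty list is in force during $[0,1]$. If $b=0$, all lists are empty.

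Fix $\nu\in(0,1]$ and $\epsilon\in(0,1)$. Let $P$ be a cyclically ordered set of $\ceil{\nu n}$ queues, and define
\[
K:=\Bigl\lceil(1+\epsilon)\sqrt{2\ell/(\nu\bar n)}\Bigr\rceil,\qquad T:=(1+\epsilon)\ell.
\]
The \emph{batch rule} places the customers sent to $P$ as follows. When a customer finds no open batch, a pointer advances to the next queue of $P$ that is not on the list in force, and a batch opens there. The batch takes this customer and the next $K-1$ customers sent to $P$, and then closes. A queue of $P$ is flagged at time $j$ if it has been busy throughout $[j-T+2,j]$.

The next proposition makes no assumption on the rate at which customers are sent to~$P$. The finite population alone prevents the pointer from moving too fast.

\begin{proposition}\label{pr:batch}
Consider a policy that uses the batch rule on~$P$. Suppose that, at each integer time, each queue outside $P$ is flagged with probability at most $e^{-(1+\epsilon/2)\ell}$. Then, for large $n$, each list overflows with probability at most $e^{-\epsilon\ell/3}$, and
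\[
\sup_{t\geq0}\Pr\Bigl[\max_{i\in P}L_i(t)>K\Bigr]\to0.
\]
\end{proposition}

\begin{proof} See Section~\ref{sec:policyproof}. \end{proof}

To maintain a positive utilization, we take $\nu<1$ and use $P$ only to store surplus customers. The other $n_1=n-|P|$ queues, the \emph{workers}, are fed in round-robin order through a token bucket (see, e.g.,~\cite{Cru91}). Fix $\rho\in(0,\rho_*)$, and let $H=\ell^{3/4}$. A credit $Z(t)$ starts at $0$ and grows at rate $\rho n_1$ whenever it is below $Hn_1$. The \emph{credit policy} treats a released customer as follows.
\begin{itemize}
\item If $Z\geq1$, one unit of credit is spent, and the customer is \emph{assigned} to the next worker in cyclic order. The customer joins that worker unless it is on the list in force, in which case the customer is diverted to~$P$.
\item If $Z<1$, the customer is sent to $P$.
\end{itemize}
The batch rule is used on $P$. Worker $i$ is flagged at time $j$ if $L_i(j)\geq h:=H+1+(1+\epsilon)\ell/\theta_\rho$.

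\begin{proposition}\label{pr:credit}
The credit policy satisfies $u\geq(1-\nu)\rho-o(1)$ and
\[
\sup_{t\geq0}\Pr[L_\vee(t)>(1+2\epsilon)\ell/\theta_\rho]\to0.
\]
\end{proposition}

\begin{proof} See Section~\ref{sec:policyproof}. \end{proof}

\section{Concluding Remarks}
\label{sec:cr}

Under \eqref{eq:regime} and \eqref{eq:ell}, Theorems~\ref{thm:lower}--\ref{thm:upper} determine, to first order, the trade-off between the maximum queue length, a fixed utilization, and the feedback rate. The logarithmic order found in~\cite{JM25} cannot be improved at any positive utilization, even with $n^\alpha$ bits per unit time for a fixed $\alpha<1$. The constant can be improved, and its optimal value is governed by $\rho\theta=1-e^{-\theta}$ in place of the quadratic. The square-root level relies on the finite population, since batches keep customers away from the hub and thereby slow down later arrivals. By~\eqref{eq:lower2}, its price is a vanishing utilization.

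We have not treated the regime $m\gg n$, or feedback rates with $\ell=O(\ln\ln n)$. The coupling also uses exponential service times in an essential way. For more regular service times, the instant of a return says more about its origin, and it would be interesting to know when anonymous returns become useful.

\section{Proofs}
\label{sec:proofs}

\subsection{Preliminary Results}\label{sec:prelimproof}

Here we prove Lemmas~\ref{lemma:poisson} and~\ref{lemma:coupling} and Proposition~\ref{pr:slow}.

\begin{proof}[Proof of Lemma~\ref{lemma:poisson}]
For $a>0$, the process $\exp(-aS(v)+(1-e^{-a})v)$ is a mean-one martingale. For $a=\theta_\rho$, it equals $e^{\theta_\rho(\rho v-S(v))}$, has no upward jumps, and tends to~$0$. Optional stopping gives~(a). For $a=-\ln s$, it is at least $e^{vI(s)}$ whenever $S(v)\leq sv$, and Doob's inequality gives~(b). Part~(c) follows from (b) and Stirling's formula for $\Pr[S(v)=\floor{sv}]$.
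\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:coupling}]
Let $g(s,\omega)$ be the probability of $\cD$ given that the set of ticks up to time $s$ is~$\omega$. Conditioned on $\cD$, a clock with past $\omega$ has intensity $g(s,\omega\cup\{s\})/g(s,\omega)$ at time $s$, where $0/0:=0$. This ratio is at most~$1$ because $\cD$ is decreasing. Thus, given $R\subseteq D$, server $i$ ticks with a predictable intensity $c_i\in[0,1]$ that depends only on its own past, and $c_i=1$ for $i\notin R$. The processes driving the hub are unaffected.

\emph{Two copies.} We construct queue-length vectors $x$ and $y$ with the given initial state and with $|x|=|y|$ at all times, so that they share the path of~$M$. Define
\[
\gamma_0=\sum_i\ind{x_i>0},\qquad\gamma_1=\sum_ic_i\ind{y_i>0},
\]
where the $c_i$ are computed from the ticks recorded in~$y$, and all rates are evaluated at left limits. There are three kinds of transitions.
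\begin{itemize}
\item At rate $\lambda M$, a customer joins the queue chosen by the router, in both copies.
\item For $i\in R$ with $y_i=0$, a tick of server $i$ is recorded in $y$ at rate $c_i$.
\item At rate $\gamma$, each copy has a departure. To locate the departures, draw independent proposals $(i,\sigma)$ uniformly from $\{1,\ldots,n\}\times[0,1]$. Copy $x$ uses the first proposal with $x_i>0$. Copy $y$ uses the first with $y_i>0$ and $\sigma\leq c_i$, and records a tick of that server.
\end{itemize}
Let $\Q_0$ and $\Q_1$ be the laws with $\gamma=\gamma_0$ and $\gamma=\gamma_1$, respectively.

Consider the first proposal that at least one copy accepts. If both accept it, the $\ell_1$ distance $|x-y|$ is unchanged. If one copy rejects it because its queue is empty, then the departure in the accepting copy lowers $|x-y|$ by~$1$, and the other departure raises it by at most~$1$. In the remaining case, $x_i>0$, $y_i>0$ and $\sigma>c_i$. We call this a \emph{fault}. A fault raises $|x-y|$ by at most $2$, and it requires the departure in $x$ to be from~$R$.

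Let $\tau$ be the first time at which $y$ has fewer than $n/w^2$ busy queues or more than $10rw$ faults have occurred. We may assume $\tau>0$, since otherwise $\cB$ is empty. After $\tau$, let $x$ continue alone under $\Q_0$, and $y$ alone under $\Q_1$. Then $x$ under $\Q_0$ is the unconditioned network, and $y$ under $\Q_1$ is the network conditioned on $R\subseteq D$. Up to time $\tau$, for large $n$,
\begin{equation}
|\gamma_1-\gamma_0|\leq r+|x-y|\leq21rw,\qquad\min\{\gamma_0,\gamma_1\}\geq\frac{n}{2w^2}. \label{eq:gamma}
\end{equation}
In particular, $z:=\gamma_1/\gamma_0-1$ satisfies $|z|\leq42/w^6$. Under $\Q_1$, faults occur at rate at most $\gamma_1r/\gamma_0\leq2r$. Hence,
\begin{equation}
\Q_1[\text{more than $10rw$ faults by time }\tau\wedge T]\leq e^{2rw(e-1)-10rw}\leq e^{-rw}. \label{eq:faults}
\end{equation}

\emph{Change of measure.} Up to $\tau\wedge T$, the two laws differ only in the intensity of the departure times. By the likelihood-ratio formula for marked point processes~\cite[Chapter~VIII]{Bre81}, the density of $\Q_1$ with respect to $\Q_0$ up to that time is
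\[
\Lambda=\prod_{\text{departure times }s\leq\tau\wedge T}(1+z(s))\;\exp\Bigl(-\int_0^{\tau\wedge T}z\gamma_0\,\drm s\Bigr).
\]
Let $q=1+20w^2$. The same expression with $(1+z)^q-1$ in place of $z$ defines a variable $\Lambda'$ with $\Q_0$-mean at most~$1$, and
\[
\Lambda^q=\Lambda'\exp\Bigl(\int_0^{\tau\wedge T}\bigl((1+z)^q-1-qz\bigr)\gamma_0\,\drm s\Bigr).
\]
Since $q|z|\leq1$, we have $(1+z)^q-1-qz\leq q^2z^2$. By \eqref{eq:gamma}, the integral is at most
\[
wq^2(21rw)^2\frac{2w^2}{n}=O\Bigl(\frac{r^2w^9}{n}\Bigr)=O(r),
\]
which is less than $rw$ for large $n$. Therefore,
\begin{equation}
\Q_1[\Lambda>e^{r/(10w)}]\leq e^{-(q-1)r/(10w)}\,\expect_{\Q_0}\Lambda^q\leq e^{-rw}. \label{eq:LR}
\end{equation}
If $y$ satisfies $\cB$ and neither of the events in \eqref{eq:faults} and \eqref{eq:LR} occurs, then $\tau>T$ and $\Lambda\leq e^{r/(10w)}$. On $\{\tau>T\}$, the two copies give the same value of~$f$. Thus
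\[
\expect[f1_{\cB}\mid R\subseteq D]\leq\expect_{\Q_0}\bigl[f\Lambda\,\ind{\tau>T,\,\Lambda\leq e^{r/(10w)}}\bigr]+2\bar fe^{-rw},
\]
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:slow}]
We first show that many queues are busy. The process $|L|$ jumps up at rate at least $\lambda_0(m-|L|)$ and down at rate at most $|L|$. It therefore dominates the number of active chains among $m$ independent two-state chains, initially inactive, that activate at rate $\lambda_0$ and deactivate at rate~$1$. For $s\geq1$, each chain is active throughout $[s,s+1]$ with probability bounded away from~$0$. By Chernoff bounds, with probability at least $1-1/n$,
\[
\min_{t\leq s\leq t+T}|L(s)|\geq cn\qquad\text{and}\qquad\max_iS_i(t,t+T]\leq3w.
\]
If also $L_\vee(t+T)\leq w$, then $L_\vee\leq4w$ throughout the window. At least $cn/(4w)\geq n/w^2$ queues are then busy at all times in $[t,t+T]$. Denote the last event by~$\cB$.

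Next, $|D|$ is binomial with mean $np\geq(1+b)e^{\epsilon\ell}$. By Chebyshev's inequality, $|D|\geq p(n-n/(4w))$ except with probability $16w^2e^{-\epsilon\ell}$. Since $1/n\leq e^{-\ell}$, it suffices to show that
\[
F:=\cB\cap\bigl\{|D|\geq p(n-n/(4w))\bigr\}\cap\bigl\{|G\cap D|<p(|G|-n/w)\bigr\}
\]
has probability $o(e^{-\epsilon\ell/2})$. Let $r=\ceil{(1+b)e^{\epsilon\ell/2}}$. By~\eqref{eq:ell}, for large $n$,
\begin{equation}
r\leq\frac{n}{w^9},\qquad r\leq\frac{np}{4w},\qquad bT+1=o\Bigl(\frac rw\Bigr),\qquad\frac rw\geq e^{\epsilon\ell/3}. \label{eq:r}
\end{equation}

Condition on the seed and the history up to time~$t$. At most $bT+1$ bits arrive during the window. For each possible string, consider the network driven by the same Poisson processes in which the router is given that string. Its router is blind, and its set $G$ is a function of the path of~$M$. The actual network coincides with one of these networks throughout the window, so a union bound applies.

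Fix a string. Let $N=n-|G|$ and
\[
Y:=\frac{(|D\setminus G|)_r}{p^r\,(N+n/(2w))^r}.
\]
On $F$, we have $|D\setminus G|>p(N+3n/(4w))\geq p(N+n/(2w))+r$, and hence $Y\geq1$. For an ordered $r$-tuple $R$ of distinct servers, let
\[
f_R:=\ind{R\cap G=\emptyset}\,(N+n/(2w))^{-r}\leq(2w/n)^r.
\]
Since $N\leq n$, we have $\sum_Rf_R\leq(1+1/(2w))^{-r}\leq e^{-r/(3w)}$. As $\Pr[R\subseteq D]=p^r$, Lemma~\ref{lemma:coupling} gives, for large $n$,
\[
\Pr[F]\leq\expect[Y1_{\cB}]=\sum_R\expect[f_R1_{\cB}\mid R\subseteq D]
\leq e^{r/(10w)-r/(3w)}+2(2w)^re^{-rw}\leq e^{-r/(5w)}.
\]
In the actual network, therefore, $\Pr[F]\leq2^{bT+1}e^{-r/(5w)}$. By~\eqref{eq:r}, this is at most $\exp(-e^{\epsilon\ell/3}/6)$ for large $n$, which completes the proof.
\end{proof}

\subsection{Optimal Policies}\label{sec:policyproof}

Here we prove Propositions~\ref{pr:batch} and~\ref{pr:credit}. Note that $d\leq b\leq ne^{-\ell}$, so $d$ times any fixed power of $\ell$ is $o(n)$.

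\begin{proof}[Proof of Proposition~\ref{pr:batch}]
A \emph{gap} is the interval between the closing of a batch at a queue and the opening of the next batch at the same queue. It is \emph{short} if its length is at most~$T$. We first show that, for every integer $j\geq0$,
\begin{equation}
\Pr[\text{a short gap starts in }[j,j+1]]\leq e^{-cn}. \label{eq:gap}
\end{equation}
Fix $\delta\in(0,1/2)$ so small that $(1-2\delta)(1-\delta)^2(1+\epsilon)>1$ and $(1+\epsilon)I(\delta)>1+\epsilon/2$. Call $i\in P$ \emph{regular} if
\[
S_i[s,s+v]\leq v+\delta K\qquad\text{for all }s\in[j,j+T+1],\ v\in[0,K].
\]
Rounding the endpoints outward to integers leaves $O(K^3)$ conditions, each of which fails with probability at most $e^{-cK}$. Hence, the queues are regular independently, with probability tending to~$1$. Except with probability $e^{-cn}$, at most $\delta|P|$ of them are irregular.

Assume this, and suppose that a short gap starts at $s\in[j,j+1]$. During the gap, every other queue of $P$ is skipped or receives a complete batch. At most $d(T+2)=o(n)$ queues are skipped. Batches are open during disjoint intervals, so at most $T$ of them stay open longer than one time unit. Thus at least $(1-2\delta)|P|$ regular queues each receive $K$ customers within one time unit of some $s_i\in[s,s+T]$. For such a queue,
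\[
L_i(s_i+v)\geq(1-\delta)K-v,\qquad1\leq v\leq K.
\]
Integrating $|L|\leq m$ over $[s,s+T+K]$ yields
\[
(1-2\delta)\,|P|\,\frac{((1-\delta)K-1)^2}{2}\leq m(T+K).
\]
Since $|P|K^2/2\sim(1+\epsilon)mT$ and $K=o(T)$, this is impossible for large $n$. This proves~\eqref{eq:gap}.

Next, we bound the busy periods. Fix $t$, and suppose that no short gap starts in $[t-n^2,t]$. Then $A_i[t-v,t]\leq K(1+v/T)$ for $i\in P$ and $v\leq n^2$. Suppose that queue $i$ is busy throughout $[t-v_0,t]$, where $T-2\leq v_0\leq n^2$. Let $v\geq v_0$ be the smaller of $n^2$ and the age of its busy period. Every tick in $(t-v,t]$ is a departure, so, for large $n$,
\[
S_i(t-v,t]\leq K(1+v/T)+m\ind{v=n^2}\leq\delta v.
\]
Lemma~\ref{lemma:poisson}(b), applied to the reversed clock, and \eqref{eq:gap} give
\begin{equation}
\Pr[\text{queue $i$ is busy throughout }[t-v_0,t]]\leq e^{-v_0I(\delta)}+(n^2+2)e^{-cn}. \label{eq:busy}
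\end{equation}
With $v_0=T-2$, it follows that each queue of $P$ is flagged with probability at most $e^{-(1+\epsilon/2)\ell}$. By Markov's inequality, a given list overflows with probability at most
\[
\frac{ne^{-(1+\epsilon/2)\ell}}{d+1}=\frac{1+b}{d+1}\,e^{-\epsilon\ell/2}=O(\ln n)\,e^{-\epsilon\ell/2}\leq e^{-\epsilon\ell/3}.
\]

Finally, apply \eqref{eq:busy} with $v_0=\ln^2n$. With probability $1-o(1)$, uniformly in $t$, all busy periods in progress in $P$ at time $t$ began after $t-\ln^2n$, no short gap has started since then, and no list formed in $[t-\ln^2n-2,t]$ has overflowed. Suppose that $L_i(t)>K$ for some $i\in P$ on this event. Then the current busy period of queue $i$ contains arrivals from two batches, and hence a whole gap. Let the gap end at time $s$, so that the queue is busy throughout $[s-T,s]$. The list in force at $s$ was formed at a time $j\in[s-2,s-1)$, and $[j-T+2,j]\subseteq[s-T,s]$. Thus $i$ is on that list, and no batch could open there at time~$s$. This contradiction completes the proof.
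\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:credit}]
Write $\theta=\theta_\rho$, and let $\tilde A$ count the assignments, including the diverted ones. The credit dynamics imply
\begin{equation}
\tilde A[t-v,t]\leq Hn_1-Z(t)+\rho n_1v. \label{eq:bucket}
\end{equation}
Hence, each worker is assigned at most $H+1+\rho v$ customers in any interval of length~$v$. For fixed~$t$, the variables
\[
\xi_i:=\sup_{v\geq0}\bigl(\rho v-S_i(t-v,t]\bigr)
\]
are independent and exponential with rate $\theta$, by Lemma~\ref{lemma:poisson}(a).

\emph{The maximum.} By \eqref{eq:lindley}, every worker has $L_i(t)\leq H+1+\xi_i$. It is therefore flagged with probability at most $e^{-(1+\epsilon)\ell}$, and Proposition~\ref{pr:batch} applies. A busy period of age $v\geq\ln^2n$ at a worker forces $S_i(t-v,t]\leq H+1+\rho v\leq(1+\rho)v/2$. By Lemma~\ref{lemma:poisson}(b) and Proposition~\ref{pr:batch}, the following holds with probability $1-o(1)$, uniformly in $t$: no worker has such a busy period, no list formed in $[t-\ln^2n-2,t]$ has overflowed, and all queues in $P$ have length at most $K=o(\ell)$.

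On this event, consider a worker $i$ that is busy at $t$, and let $s\geq t-\ln^2n$ be the time of its last arrival. The worker was not listed at time $s$, so $L_i(j)<h$ for some $j\in[s-2,s]$ (take $j=0$ if $s\leq1$). Consequently, $L_i(t)\leq h+H+3\leq(1+2\epsilon)\ell/\theta$ for large~$n$.

\emph{The utilization.} It suffices to show that the credit is rarely at its cap. Since $\rho<\rho_*$, there are $\rho'>\rho$ and $\delta\in(0,1)$ with
\begin{equation}
\bar\kappa\rho'+\bar n(1/\theta+3\delta)<1. \label{eq:slack}
\end{equation}
Let $V=(Z-(H-\delta)n_1)^+\in[0,\delta n_1]$. We claim that
\begin{equation}
\sup_{t\geq0}\Pr[V(t)>0,\ \lambda M(t)<\rho'n]\to0. \label{eq:claim}
\end{equation}

Suppose that $V(t)>0$. The credit starts at $0$ and grows at rate at most $n_1$, and $K=o(H)$. Hence, $t>2K$ and $Z\geq1$ throughout $[t-2K,t]$. During $(t-2K,t]$, the set $P$ receives only diverted customers, and there are at most $d(2K+2)(H+2)=o(n)$ of them. By Proposition~\ref{pr:batch} at time $t-2K$, outside an event of probability $o(1)$,
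\[
\sum_{i\in P}L_i(t)\leq\sum_{i\in P}\bigl(K-S_i(t-2K,t]\bigr)^++o(n).
\]
The sum on the right has mean at most $nKe^{-2KI(1/2)}=o(n)$. Thus $P$ holds at most $\delta n$ customers, outside an event of probability $o(1)$.

For the workers, $V(t)>0$ and \eqref{eq:bucket} give $\tilde A[t-v,t]\leq(\delta+\rho v)n_1$. Let $q_i\in\{0,\ldots,n_1-1\}$ be the number of places by which worker $i$ precedes the most recently assigned worker in the cyclic order. Of the last $a$ assignments, worker $i$ has $\ceil{(a-q_i)/n_1}$. By~\eqref{eq:lindley},
\[
L_i(t)\leq\ceil{\xi_i+\delta-q_i/n_1}.
\]
Fix one of the $n_1$ possible vectors $(q_i)$. The variables on the right are then independent and lie in $[0,\xi_i+2]$. By Hermite's identity $\sum_{q=0}^{n_1-1}\ceil{x-q/n_1}=\ceil{n_1x}$, their sum has mean at most $n_1(1/\theta+\delta)+1$. By Bernstein's inequality, the sum exceeds $n(1/\theta+2\delta)$ with probability at most $e^{-cn}$. We take a union bound over the $n_1$ vectors.

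Altogether, outside an event of probability $o(1)$ uniformly in $t$, the inequality $V(t)>0$ implies
\[
M(t)\geq m-n(1/\theta+3\delta)\geq\rho'\kappa,
\]
where the last step uses~\eqref{eq:slack}. Since $\lambda\kappa=n$, this proves~\eqref{eq:claim}.

Between releases from the hub, $V^2$ grows at rate at most $2\rho nV$. Each release replaces $V$ by $(V-1)^+$, and so lowers $V^2$ by at least $(2V-1)^+$. Using \eqref{eq:claim} and $V\leq n$, we obtain
\[
0\leq\expect V(t)^2\leq\int_0^t\expect\bigl[2\rho nV-\lambda M(2V-1)^+\bigr]\,\drm s
\leq\int_0^t\bigl(o(n^2)-2(\rho'-\rho)\,n\,\expect V\bigr)\,\drm s,
\]
with the error term uniform in time. Hence, $\avg{\expect V}=o(n)$. Since $V=\delta n_1$ at the cap, $\avg{\Pr[Z=Hn_1]}\to0$. Finally,
\[
A(0,t]\geq\tilde A(0,t]=\rho n_1\int_0^t\ind{Z(s)<Hn_1}\,\drm s-Z(t),
\]
which gives $u\geq(1-\nu)\rho-o(1)$.
\end{proof}

\begin{thebibliography}{99}

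\bibitem{AGL10}
N.~Alon, O.~Gurel-Gurevich, and E.~Lubetzky.
Choice-memory tradeoff in allocations.
\emph{Ann. Appl. Probab.}, 20, 2010.

\bibitem{BM12}
I.~Benjamini and Y.~Makarychev.
Balanced allocation: Memory performance tradeoffs.
\emph{Ann. Appl. Probab.}, 22(4):1642--1649, 2012.

\bibitem{BBL21}
M.~van der Boor, S.~Borst, and J.~van Leeuwaarden.
Optimal hyper-scalable load balancing with a strict queue limit.
\emph{Performance Evaluation}, 2021.

\bibitem{Bre81}
P.~Br\'emaud.
\emph{Point Processes and Queues: Martingale Dynamics}.
Springer, 1981.

\bibitem{Cru91}
R.~L. Cruz.
A calculus for network delay, Part I: Network elements in isolation.
\emph{IEEE Trans. Inform. Theory}, 37, 1991.

\bibitem{DFH15}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth.
Preserving statistical validity in adaptive data analysis.
In \emph{Proc. ACM STOC}, 2015.

\bibitem{EVW80}
A.~Ephremides, P.~Varaiya, and J.~Walrand.
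A simple dynamic routing problem.
\emph{IEEE Trans. Automat. Control}, 25, 1980.

\bibitem{GTZ20}
D.~Gamarnik, J.~N. Tsitsiklis, and M.~Zubeldia.
A lower bound on the queueing delay in resource constrained load balancing.
\emph{Ann. Appl. Probab.}, 30(2):870--901, 2020.

\bibitem{Haj85}
B.~Hajek.
Extremal splittings of point processes.
\emph{Math. Oper. Res.}, 10, 1985.

\bibitem{JKMM22}
P.~Jelenkovi\'c, J.~Kondev, L.~Mohapatra, and P.~Mom\v cilovi\'c.
A probabilistic approach to growth networks.
\emph{Oper. Res.}, 70, 2022.

\bibitem{JM25}
P.~Jelenkovi\'c and P.~Mom\v cilovi\'c.
Extreme values in closed networks.
arXiv preprint, December 2025.

\bibitem{LT94}
Z.~Liu and D.~Towsley.
Optimality of the round-robin routing policy.
\emph{J. Appl. Probab.}, 31, 1994.

\end{thebibliography}

\end{document}
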